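# Two by Local Ratio, Superpolynomial by Small Linear Programs: The Price of Minimum-Weight Perfect Matching

Claude

*Autonomous unpublished manuscript*

**Abstract**

The local-ratio technique approximates covering problems without solving a linear program. We ask whether a small linear program could always do about as well, and show that it cannot, even for Minimum-Weight Perfect Matching in a metric.

Local ratio gives a 2-approximation for this problem. We prove that any linear formulation with $r$ inequalities that achieves ratio $K$ on all $n$-point metrics satisfies $(r+1)K\ge 2^{\Omega(n^{1/3})}$. The formulation may use any number of extra variables, and only its objective may depend on the weights. In particular, polynomial-size linear programs have ratio $2^{\Omega(n^{1/3})}$. The same bound holds for Minimum $T$-Join, for the constrained forest version of matching, and for Minimum Odd Cut with nonnegative weights.

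The main idea is as follows. A perfect matching crosses an odd cut $1,3,5,\ldots$ times. We extrapolate from these cases to the impossible case of no crossing, and show that a small linear program can hardly object.

**Keywords:** Approximation Algorithm, Local Ratio, Covering Problems, Perfect Matching, Extended Formulations, Integrality Gap, Nonnegative Rank.

## 1 Introduction

Bar-Yehuda [1] explained many 2-approximations by one principle: reduce the weights so that the payment is at most twice the drop in the optimum. His examples include Vertex Cover, Feedback Vertex Set, and the constrained forest problems of Goemans and Williamson [8]. He argued that this view is more natural than linear programming.

Is the difference more than one of presentation? For Vertex Cover and Steiner Forest, the standard edge and flow programs have polynomial size and ratio 2. Feedback Vertex Set also has such a program [4]. We show that another problem on his list, Minimum-Weight Perfect Matching, behaves entirely differently.

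Let $n$ be even. Call a family of edge sets of $K_n$ an *odd-cut family* if it contains every perfect matching, and each of its members has an edge leaving every vertex set of odd size. The perfect matchings form such a family. So do the $T$-joins with $T=V(K_n)$, and the edge sets whose components all have even order.

**Theorem 1:** *There is a constant $\gamma>0$ such that the following holds for all large even $n$. If a linear formulation of size $r$ for an odd-cut family has ratio $K\ge1$ on all metric weight functions, then*
$$(r+1)\cdot K\ \ge\ 2^{\gamma n^{1/3}}.$$

The hard metrics have two clusters and only two distance values. A small formulation fails on almost all of them (Theorem 4).

### 1.1 Earlier Lower Bounds

Yannakakis [15] related the size of linear formulations to nonnegative rank. Rothvoss [13] proved that exact formulations of matching have size $2^{\Omega(n)}$. His matrix has entries $\mathrm{cr}(U,M)-1$, where $\mathrm{cr}(U,M)$ counts the edges of the perfect matching $M$ that leave the odd set $U$.

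Braun and Pokutta [2] extended the bound to $\mathrm{cr}(U,M)-\epsilon$ for every fixed $\epsilon\in(0,1)$. This rules out constant ratios for our problem. The general lifting theorem of Kothari, Meka and Raghavendra [10] tolerates an inverse-polynomial shift. Exponential bounds for linear and semidefinite formulations of problems such as Knapsack appear in [5].

We handle shifts as small as $\epsilon=2^{-\Omega(n^{1/3})}$. We know of no earlier bound for matching that permits a superpolynomial ratio. For constant ratios, the size bound of [2] remains stronger than ours. For *maximum*-weight matching the situation is different: size $n^{O(1/\epsilon)}$ suffices for ratio $1+\epsilon$; see Sinha [14].

Several ideas in the proof come from earlier work:

- Testing rectangles against a signed combination of crossing numbers is Rothvoss's approach.
- Approximating the weight of a rectangle by a polynomial in an intersection size goes back to Razborov [12].
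- Cutting a family into spread pieces is taken from Göös et al. [9] and from [10].
- Spread families of matchings also underlie the monotone circuit bound of Çavalar et al. [3]. That bound holds for bipartite matching, which has a small linear program, so it does not imply ours.

### 1.2 Definitions

Let $\mathcal F$ be a family of subsets of a finite set, and let $\mathrm{OPT}(\omega)=\min_{C\in\mathcal F}\omega(C)$. A *linear formulation of size $r$* consists of:

1. a polyhedron given by $r$ inequalities and any number of equations;
2. a point $z_C$ of the polyhedron for each $C\in\mathcal F$;
3. for each weight function $\omega$ under consideration, an affine function $\ell_\omega$ with $\ell_\omega(z_C)=\omega(C)$ for all $C\in\mathcal F$.

Let $\mathrm{LP}(\omega)$ be the infimum of $\ell_\omega$ over the polyhedron. The formulation has *ratio $K$* on $\omega$ if $\mathrm{LP}(\omega)\ge\mathrm{OPT}(\omega)/K$. No restriction is placed on its coefficients or on the time needed to construct it.

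We write $(x)_l=x(x-1)\cdots(x-l+1)$. Throughout, $n$ is even and sufficiently large, and $h$ is the odd one of $n/2$ and $n/2-1$. We fix
$$D=\lfloor 2^{-36}n^{1/3}\rfloor,\qquad \eta=16^{-D},\qquad m=2^{72}D^2,\qquad \zeta=2^{-32}.$$
The constants are not optimized.

### 1.3 Overview

In Section 2 we recall the local-ratio algorithm. In Section 3 we state the Extrapolation Theorem and derive our results from it. Section 4 collects estimates on vertex sets and matchings. In Section 5 we treat spread families of matchings, and in Section 6 we reduce the general case to them.

## 2 The Local-Ratio Side: Pay Two

Call a set of edges a *cover* if all of its components have even order. This is a covering problem in the sense of [1].

Contract the edges of weight zero, and call a resulting vertex *odd* if it represents an odd number of original vertices. Suppose there are $t>0$ odd vertices, and let $\delta(e)$ be the number of odd endpoints of $e$.

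Every cover has $\delta$-weight at least $t$. A minimal cover is a forest whose leaves are all odd, so its $\delta$-weight is at most $2t$. Subtracting the largest possible multiple of $\delta$, recursing, and deleting redundant edges therefore gives the following known result.

**Theorem 2** ([8, 1]): *The local-ratio algorithm finds a cover of weight at most twice the optimum. In a metric, shortcutting it gives a 2-approximate perfect matching.*

## 3 The Technique: Extrapolate to Zero Crossings

For odd $k\le 2D+1$, let $\mu_k$ be the uniform distribution on pairs $(U,M)$ such that $|U|=h$, $M$ is a perfect matching, and $\mathrm{cr}(U,M)=k$. By symmetry, both marginals of $\mu_k$ are uniform.

Given a function $Q$ on $\{1,3,\ldots,2d+1\}$, let $\Lambda_d(Q)$ be the value at $0$ of its interpolating polynomial of degree at most $d$. The Lagrange coefficient of $Q(2i+1)$ has absolute value
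$$\frac{1}{2i+1}\binom di\prod_{l=1}^d\Big(1+\frac1{2l}\Big)\le (d+1)\binom di .$$
Hence
$$|\Lambda_d(Q)|\le 4^d\max_k|Q(k)|. \tag{1}$$

**Theorem 3: The Extrapolation Theorem.** *Let $a$ be a function on $h$-sets and $b$ a function on perfect matchings, both with values in $[0,1]$. Let $Q(k)=\mathrm E_{\mu_k}[a(U)b(M)]$. Then*
$$\Lambda_D(Q)\ge-5\cdot4^{-D}.$$

Intuitively, every product of nonnegative functions remains almost nonnegative in the imaginary world where $k=0$. The function $\mathrm{cr}(U,M)-\epsilon$ does not.

For an $h$-set $U$, let $\omega_U(e)=1+Kn$ if $e$ leaves $U$, and $\omega_U(e)=1$ otherwise. This is a metric.

**Theorem 4:** *A linear formulation of size $r$ for an odd-cut family has ratio $K\ge1$ on $\omega_U$ for at most a fraction $5n(r+1)K\,4^{-D}$ of the $h$-sets $U$.*

**Proof:** Let $\mathcal G$ be the collection of sets $U$ on which it has ratio $K$, and let $p$ be their fraction.

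Every member of the family has an edge leaving $U$, so $\mathrm{OPT}(\omega_U)\ge Kn$. Thus $\mathrm{LP}(\omega_U)\ge n$ for $U\in\mathcal G$. By LP duality, on the polyhedron the function $\ell_{\omega_U}-n$ is a nonnegative combination of the constant $1$ and the $r$ slacks.

Evaluate this identity at $z_M$. Since $\omega_U(M)-n=Kn\,(\mathrm{cr}(U,M)-\frac1{2K})$, we get nonnegative functions $a_i,b_i$ with
$$1_{\mathcal G}(U)\Big(\mathrm{cr}(U,M)-\frac1{2K}\Big)=\sum_{i=0}^{r}a_i(U)b_i(M).$$
Discard the zero terms, and rescale so that each $a_i$ has maximum $1$. The left side is at most $n/2$, so each $b_i\le n/2$.

Now take expectations under $\mu_k$ and apply $\Lambda_D$:
$$
\begin{aligned}
-\frac p{2K}&=\Lambda_D\Big(p\,\big(k-\tfrac1{2K}\big)\Big) &&\text{[linear functions are reproduced]}\\
&=\sum_i\Lambda_D\big(\mathrm E_{\mu_k}[a_ib_i]\big) &&\text{[the marginal of $U$ is uniform]}\\
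&\ge-(r+1)\cdot\frac n2\cdot5\cdot4^{-D} &&\text{[Theorem 3]}.
\end{aligned}
$$
□

Taking $p=1$ proves Theorem 1. We may also exchange the roles of cuts and matchings.

**Corollary 5:** *Let $\mathcal F$ consist of the cuts of $K_n$ whose sides have odd size. If a linear formulation of size $r$ has ratio $K\ge1$ on all $0/1$ weight functions, then $(r+1)K\ge2^{\Omega(n^{1/3})}$.*

**Proof:** Use the indicator of a perfect matching $M$ as the weight function. Its optimum is $1$. LP duality writes $\mathrm{cr}(U,M)-1/K$ as a sum of $r+1$ products of nonnegative functions. The calculation above then gives $1/K\le(r+1)\cdot\frac{5n}2\cdot4^{-D}$. □

It remains to prove Theorem 3.

## 4 Vertex Sets Against Matchings

In this section and the next we work on $N$ vertices, where $N$ is even and $n/2\le N\le n$. The sets $U$ have a fixed size $s$ with $N/3\le s\le2N/3$.

An integer $k$ is *admissible* if $0\le k\le2D+1$ and $k\equiv s\pmod2$. For admissible $k$, define $\mu_k$ as before. Given $M$, this distribution makes $k$ edges crossing, $(s-k)/2$ edges inside $U$, and the rest outside $U$. The arrangement is uniform, and so is the endpoint in $U$ of each crossing edge. Define
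$$P_kf(M)=\mathrm E_{\mu_k}[f(U)\mid M].$$
The notation $\|\cdot\|$ means the $L^2$ norm under the uniform distribution, on $s$-sets or on perfect matchings.

Identify $U$ with its indicator vector $x$. Let $H_d$ be the space of polynomials
$$f=\sum_{|S|=d}\hat f(S)\prod_{v\in S}x_v\qquad\text{with}\qquad\sum_v\frac{\partial f}{\partial x_v}=0,$$
and put $|f|^2=\sum_S\hat f(S)^2$. The defining condition has two consequences. First, $f$ is unchanged when the same constant is added to all variables. Second,
$$\sum_{S\supseteq A}\hat f(S)=0\qquad\text{whenever }|A|<d. \tag{2}$$
For $|A|=d-1$ this is the definition, and smaller sets follow by summation.

We use three standard facts. See [6, 7] for the first two, and [11, Theorem 10.21] for the third.

- **(F1)** Every function $a$ on $s$-sets has a unique expansion $a=\sum_{d\le\min(s,N-s)}a_d$ with $a_d\in H_d$. The terms are orthogonal under the uniform distribution.
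- **(F2)** For $d\le N/2$, the space $H_d$ is an absolutely irreducible representation of the symmetric group. Hence each permutation-invariant quadratic form on $H_d$ is a multiple of $|f|^2$.
- **(F3)** For independent bits with mean in $[1/3,2/3]$, a polynomial $f$ of degree $d$ satisfies $\|f\|_q\le(3q)^{d/2}\|f\|_2$ for every $q>2$.

By (F2), it suffices to check an inequality between invariant quadratic forms on the single polynomial
$$f_*=(x_1-x_2)(x_3-x_4)\cdots(x_{2d-1}-x_{2d}).$$
We refer to $\{1,2\},\ldots,\{2d-1,2d\}$ as its *pairs*.

For example, $|f_*|^2=2^d$ and $\|f_*\|^2=2^d(s)_d(N-s)_d/(N)_{2d}$. Therefore
$$|f|\le4^d\|f\|\qquad\text{for }f\in H_d,\ d\le N/12. \tag{3}$$

For $f\in H_{2j}$ and any matching $W$, define
$$Rf(W)=\sum_{T\subseteq W,\ |T|=j}\hat f(V(T)),$$
where $V(T)$ is the set of endpoints of $T$.

**Lemma 6:** *Let $f\in H_d$ with $d\le N/12$. For each $M$, the values $P_kf(M)$ at admissible $k$ are given by a polynomial in $k$ of degree at most $d$. If $d$ is odd, then $P_kf=0$. If $d=2j$, then $P_kf=\theta\cdot Rf$, where $\theta$ does not depend on $M$ and $|\theta|\le2^j$.*

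**Proof:** Let $i(S)$ be the number of edges of $M$ inside the $d$-set $S$. If $i(S)=i$, then the probability that $S\subseteq U$, given $M$, is
$$\psi_k(i)=\sum_{l=0}^{d-2i}\binom{d-2i}{l}2^{-l}\,\frac{(k)_l\,\big(\frac{s-k}2\big)_{d-i-l}}{(N/2)_{d-i}}.$$
Here $l$ counts the crossing edges that meet $S$. This is a polynomial in $k$ of degree at most $d$, which proves the first claim.

Write $\psi_k(i)=\sum_{l\le d/2}\theta_l\binom il$ for $0\le i\le d/2$. The coefficient $\theta_l$ is an $l$-th finite difference of probabilities, so $|\theta_l|\le2^l$. Then
$$P_kf(M)=\sum_l\theta_l\sum_S\hat f(S)\binom{i(S)}l=\sum_l\theta_l\sum_{T\subseteq M,\,|T|=l}\ \sum_{S\supseteq V(T)}\hat f(S).$$
By (2), only the term with $2l=d$ survives. □

**Lemma 7:** *Let $f\in H_{2j}$ with $2\le2j\le N/12$. Let $W$ be a uniformly random matching with $t$ edges, where $j\le t\le N/2$. Then*
$$\mathrm E[Rf(W)^2]\le(32jt/N^2)^j\,|f|^2.$$

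**Proof:** Take $f=f_*$ and $d=2j$. Let $Z$ count the $j$-edge subsets of $W$ that cover exactly one vertex from each pair. Then $|Rf_*(W)|\le Z$.

At most $d$ edges of $W$ lie within the first $2d$ vertices, so $Z\le2^d$. There are $2^d(d-1)!!\le2^d(2j)^j$ candidate subsets. Each lies in $W$ with probability
$$\frac{(t)_j}{(N/2)_j}\cdot\frac1{(N-1)(N-3)\cdots(N-2j+1)}\le\Big(\frac{4t}{N^2}\Big)^j.$$
Thus $\mathrm E[Z^2]\le2^d\,\mathrm E[Z]\le2^d(32jt/N^2)^j$, and $|f_*|^2=2^d$. □

**Lemma 8:** *If $k$ is admissible and $D/4<d\le\min(s,N-s)$, then $\|P_kf\|\le(2^{-6D}/n)\,\|f\|$ for all $f\in H_d$.*

**Proof:** First let $d<50D$. By Lemma 6 we may assume $d=2j$. Lemma 6, Lemma 7 with $t=N/2$, and (3) give
$$\|P_kf\|\le(2^{14}j/N)^{j/2}\|f\|\le n^{-d/8}\|f\|\le n^{-D/32}\|f\|.$$
This is enough for large $n$.

Now let $d\ge50D$, and take $f=f_*$. Fix $M$, and consider the following experiment. Each edge independently becomes crossing, inside or outside, with probabilities proportional to $k$, $(s-k)/2$ and $(N-s-k)/2$. Each crossing edge is oriented by a fair coin.

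The expected counts form the most likely of at most $N^2$ possible count vectors. Conditioning on them gives the law of $U$ under $\mu_k$, given $M$.

In the unconditioned experiment, a pair is split by $U$ with probability at most $1/2$. Indeed, the probability is $2k/N$ if the pair is an edge of $M$, and $2\frac sN(1-\frac sN)$ otherwise. Each pair shares edges of $M$ with at most two other pairs. So we can choose at least $d/3$ pairs that depend on disjoint sets of edges. Hence
$$\Pr_{\mu_k}[f_*(U)\ne0\mid M]\le N^2\,2^{-d/3}.$$
By Cauchy–Schwarz, $(P_kf_*)^2\le N^22^{-d/3}P_k(f_*^2)$. Averaging over $M$ gives
$$\|P_kf_*\|\le n\,2^{-8D}\|f_*\|\le(2^{-6D}/n)\|f_*\|.$$
□

**Lemma 9:** *Let $a$ take values in $[0,1]$ and have mean $\alpha\ge\eta^2$. If $2\le d=2j\le D/4$, then $|a_d|\le\alpha\,(2^{25}D/j)^j$.*

**Proof:** Put $q=D/d$, and let $\nu$ be the product distribution on bits with mean $p=s/N$. Under $\nu$, the event $|U|=s$ has probability at least $1/(N+1)$.

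By shift invariance, $a_d=\sum_S\hat a_d(S)\prod_{v\in S}(x_v-p)$. Its $L^2(\nu)$ norm is therefore at most $2^{-d}|a_d|$. Now
$$
\begin{aligned}
16^{-d}|a_d|^2&\le\|a_d\|^2=\mathrm E[a\,a_d] &&\text{[by (3) and (F1)]}\\
&\le\alpha^{1-1/q}(N+1)^{1/q}\,\|a_d\|_{L^q(\nu)} &&\text{[Hölder, and $a\le1$]}\\
&\le\alpha\Big(\frac{N+1}\alpha\Big)^{1/q}(3q)^{d/2}\,2^{-d}|a_d| &&\text{[by (F3)]}.
\end{aligned}
$$
Since $(N+1)/\alpha\le2^{9D}$, we get $|a_d|\le\alpha\,2^{12d}(3D/d)^{d/2}$, which implies the claim. □

## 5 Pay Nothing for Spread Families

A nonempty family $B$ of perfect matchings is *spread* if every matching $W$ with $m$ edges satisfies
$$\Pr[W\subseteq M\mid M\in B]\le e\cdot\Pr[W\subseteq M],$$
where $M$ is a uniform perfect matching. The *density* of $B$ is $\Pr[M\in B]$.

**Theorem 10:** *Let $B$ be spread, with density $\beta\ge\eta$, and let $a$ take values in $[0,1]$. There is a polynomial $p$ of degree at most $D/4$ such that:*

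1. *$\big|\mathrm E_{\mu_k}[a(U)1_B(M)]-p(k)\big|\le\eta\beta$ for every admissible $k$;*
2. *if $s$ is odd, then $p(0)\ge0$.*

**Proof:** Let $\alpha$ be the mean of $a$. If $\alpha<\eta^2$, take $p=0$. Otherwise put
$$Q_d(k)=\mathrm E_{M\in B}[P_ka_d(M)],\qquad p(k)=\beta\sum_{d\le D/4}Q_d(k).$$
By Lemma 6, $p$ is a polynomial of the required degree. Note that $\mathrm E_{\mu_k}[a\,1_B]=\beta\sum_dQ_d(k)$.

*Property 1.* The function $1_B/\beta$ has norm $\beta^{-1/2}\le2^{2D}$, and $\|a_d\|\le1$ for all $d$. Cauchy–Schwarz and Lemma 8 give
$$\sum_{d>D/4}|Q_d(k)|\le n\cdot2^{2D}\cdot2^{-6D}/n=\eta .$$

*Property 2.* We have $Q_0=\alpha$, and $Q_d=0$ for odd $d\le D/4$. Let $2\le d=2j\le D/4$.

Choose $M$ uniformly from $B$, and then choose a uniform $m$-edge subset $W$ of $M$. Given $M$, the mean of $Ra_d(W)$ is $\frac{(m)_j}{(N/2)_j}Ra_d(M)$. Since $j\le m/2$, the reciprocal of this factor is at most $(N/m)^j$.

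Since $B$ is spread, the law of $W$ is at most $e$ times the uniform law on $m$-edge matchings. For admissible $k$ we therefore have
$$
\begin{aligned}
|Q_d(k)|&\le2^j\,\big|\mathrm E_{M\in B}Ra_d(M)\big| &&\text{[Lemma 6]}\\
&\le2^j(N/m)^j\cdot e\cdot\mathrm E_{\text{uniform }W}|Ra_d(W)| &&\text{[$B$ is spread]}\\
&\le e\,2^j(32j/m)^{j/2}\,|a_d| &&\text{[Lemma 7 with $t=m$]}\\
&\le\alpha\,(2^{31}D/\sqrt m)^j &&\text{[Lemma 9]}.
\end{aligned}
$$
If $s$ is odd, then $1,3,\ldots,2d+1$ are admissible. As $Q_d$ has degree at most $d$, inequality (1) gives
$$|Q_d(0)|\le16^j\,\alpha\,(2^{31}D/\sqrt m)^j=\alpha\,2^{-j}.$$
Hence $p(0)\ge\beta\big(\alpha-\alpha\sum_{j\ge1}2^{-j}\big)=0$. □

## 6 Arbitrary Families

We return to $n$ vertices and sets of size $h$. An arbitrary family of matchings becomes spread after we fix some edges.

**Lemma 11:** *Every family of perfect matchings can be partitioned into a remainder of density less than $\eta$ and a number of pieces. For each piece there is a matching $T$ such that:*

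1. *$|T|\le\zeta n$, and every member of the piece contains $T$;*
2. *after $T$ is removed, the piece is spread and has density at least $\eta$ among the perfect matchings of the other $n-2|T|$ vertices.*

**Proof:** While the remaining family $B$ has density at least $\eta$, choose a matching $T$ that maximizes
$$e^{-|T|/m}\cdot\frac{\Pr[T\subseteq M\mid M\in B]}{\Pr[T\subseteq M]}.$$
Remove the members of $B$ that contain $T$, and make them a piece.

The empty matching gives the value $1$. Hence
$$1\ge\Pr[M\in B\mid T\subseteq M]\ge e^{|T|/m}\eta.$$
This proves the density claim. It also gives $|T|\le m\ln(1/\eta)\le2^{74}D^3\le\zeta n$.

Finally, compare $T$ with $T\cup W$, where $W$ is a matching of $m$ edges on the other vertices. The maximality of $T$ gives exactly the inequality that defines a spread family. □

The set $T$ may have far more than $D$ edges, so we cannot simply interpolate through its contribution. However, few of its edges are likely to be crossing, and the others contribute a very smooth factor.

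**Lemma 12:** *Let $B$ be a piece from Lemma 11, let $a$ take values in $[0,1]$, and put $Q_B(k)=\mathrm E_{\mu_k}[a(U)1_B(M)]$. Then*
$$\Lambda_D(Q_B)\ge-4\cdot4^{-D}\Pr[M\in B].$$

**Proof:** Let $T$ be the matching of the piece. Put $\tau=|T|$, $\pi=\Pr[T\subseteq M]$ and $\beta=\Pr[M\in B\mid T\subseteq M]$. In the estimates below, $k$ is odd and $k\le2D+1\le3D$.

A *pattern* is a subset $\sigma$ of $V(T)$. Suppose that $c$ edges of $T$ cross $\sigma$, that $u$ edges lie inside it, and that $v$ edges lie outside it. Given $T\subseteq M$, the $\mu_k$-probability that $U\cap V(T)=\sigma$ is
$$g_\sigma(k)=2^{-c}\,\frac{(k)_c\,\big(\frac{h-k}2\big)_u\,\big(\frac{n-h-k}2\big)_v}{(n/2)_\tau}.$$
These probabilities sum to $1$, and $g_\sigma(k)=0$ when $c>k$.

Given also the pattern, the rest of $(U,M)$ has the distribution $\mu_{k-c}$ of Section 4, with $N=n-2\tau$ and $s=h-2u-c$. These parameters lie in the range required there. Let $Q_\sigma(k-c)$ be the conditional mean of $a\,1_B$. It lies in $[0,\beta]$, and
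$$Q_B(k)/\pi=\sum_{\sigma:\ c\le k}g_\sigma(k)\,Q_\sigma(k-c).$$

*Patterns with $c>D/4$.* The crossing edges form a uniform $k$-subset of $M$. Put $c_0=\lfloor D/4\rfloor+1$. The probability that at least $c_0$ of them lie in $T$ is at most
$$\binom k{c_0}(2\tau/n)^{c_0}\le8^D(2\zeta)^{D/4}\le\eta.$$
So these patterns contribute at most $\eta\beta$.

*Patterns with $c\le D/4$.* Write $g_\sigma(k)=A\,(k)_c\,\chi(k)$. Here $A>0$ does not depend on $k$, and $\chi$ is a product of at most $\tau$ factors $1-k/N_i$ with $N_i\ge n/4$.

The coefficient of $k^l$ in $\chi$ has absolute value at most $(4\zeta)^l/l!$. Let $\tilde\chi$ consist of the terms of degree at most $D/4$. Then
$$|\chi(k)-\tilde\chi(k)|\le\sum_{l>D/4}\frac{(12\zeta D)^l}{l!}\le(12\zeta)^{D/4}e^D\le2^{-7D}e^D.$$
Also $\chi(k)\ge(1-12D/n)^{\zeta n}\ge e^{-D}$. Since $e^2<8$, the polynomial $\tilde g_\sigma(k)=A\,(k)_c\,\tilde\chi(k)$ satisfies
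$$|g_\sigma(k)-\tilde g_\sigma(k)|\le\eta\,g_\sigma(k).$$

Let $p_\sigma$ be the polynomial that Theorem 10 gives for $Q_\sigma$, and define
$$F(k)=\sum_{\sigma:\ c\le D/4}\tilde g_\sigma(k)\,p_\sigma(k-c).$$
Its degree is at most $3D/4$. A term with $c>k$ vanishes at $k$. For a term with $c\le k$,
$$
|g_\sigma Q_\sigma-\tilde g_\sigma p_\sigma|\le|g_\sigma-\tilde g_\sigma|\,Q_\sigma+|\tilde g_\sigma|\,|Q_\sigma-p_\sigma|\le3\eta\beta\,g_\sigma .
$$
Summing over the patterns gives $|Q_B(k)/\pi-F(k)|\le4\eta\beta$.

It remains to evaluate $F$ at $0$. The terms with $c\ge1$ vanish because of the factor $(k)_c$. If $c=0$, then $\tilde g_\sigma(0)=A>0$. In that case $s=h-2u$ is odd, so $p_\sigma(0)\ge0$ by Theorem 10.

Thus $\Lambda_D(F)=F(0)\ge0$. By (1),
$$\Lambda_D(Q_B)\ge-4^D\cdot4\eta\,\pi\beta=-4\cdot4^{-D}\Pr[M\in B].$$
□

**Proof of Theorem 3:** The function $b$ is an average of indicators of its level sets, and $\Lambda_D$ is linear. So we may assume that $b$ is the indicator of a family.

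Partition this family by Lemma 11. The densities of the pieces sum to at most $1$, so by Lemma 12 they contribute at least $-4\cdot4^{-D}$.

The remainder has probability less than $\eta$ under every $\mu_k$. By (1), it contributes at least $-4^D\eta=-4^{-D}$. □

**Remarks:** Three questions are not settled here.

- We do not know whether the exponent $1/3$ can be raised to $1$. Our proof needs $m$ of order $D^2$, and then fixes up to order $mD$ edges. This is what limits $D$ to order $n^{1/3}$.
- Theorem 1 shows that a polynomial-size formulation has ratio at least $2^{\Omega(n^{1/3})}$. It does not show that the ratio is infinite.
- The argument uses nonnegative factorizations, and makes no claim about semidefinite formulations.
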